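\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Entropy Cost of Reflection Positivity\\ in Neural Network Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measurable architecture with a single parameter can realize any Euclidean field measure, so counting parameters does not tell us when a neural network is finite. We use entropy instead. Consider a random field on $\R^d$, $d\geq1$, whose law is invariant under time translations and time reflection, and which is not almost surely independent of time. If its Kolmogorov--Sinai entropy per unit time $h$ is finite, then it is not reflection positive. The normalized violation $\delta\in[0,1]$, maximized over all square-integrable observables, is at least $e^{-h/2\gamma}$, where $\gamma$ is the rate at which the field changes. The constant $2$ is optimal. For Euclidean-invariant fields in $d\geq2$, finite entropy forces $\delta=1$. A network with $N$ parameters, whose sensitivity to them grows at most like $e^{\lambda t}$, has $h\leq N\lambda$. We also show, with no growth condition, that such a field is never reflection positive if its smeared values are differentiable functions of finitely many parameters, or are computed from them in finitely many operations. Cluster decomposition and finite moments are not assumed.
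\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

When the Euclidean path integral defines a probability measure, a quantum field is a random distribution $\phi$ on $\R^d$. Neural network field theory (NN-FT) \cite{HMS,Halverson} produces such measures by drawing parameters $\theta$ from a law $P$ and inserting them into an architecture $\phi_\theta$. For the result to describe a unitary quantum theory, it must obey reflection positivity (RP) \cite{OS},
\begin{align}\label{rp}
    \E\big[\,\overline{\Theta F}\,F\,\big]\geq0\,,
\end{align}
where $\Theta$ reflects Euclidean time and $F$ is any observable of the field at positive times.

With countably many parameters, every field measure can be obtained in this way \cite{FH,FHM}. Finite networks are more limited. Ferko and Mutchler \cite{FM} showed that finitely many fixed features cannot reproduce a K\"all\'en--Lehmann covariance, and that in $d\geq2$ a single-layer network of finite width cannot reproduce a non-trivial theory which obeys cluster decomposition. Harvey \cite{Harvey} ruled out Euclidean-invariant, mean-square continuous fields of finite pointwise variance in $d\geq2$. In $d=1$, he found a violation of RP of order at least $1/N^2$ for the width-$N$ cosine network with finitely many masses. Hashimoto et al.\ \cite[Corollary 3.5]{Hashimoto} proved, in $d=1$ and at any finite depth, that stationarity and RP force constant paths for a class of activations which includes ReLU, the sigmoid and the cosine.

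These results depend on the form of the architecture or on the regularity of the field. As is stressed in \cite{FM}, some assumption beyond the number of parameters is unavoidable, because the Borel isomorphism theorem packs any field measure into the digits of one real number. That paper ends with several questions, three of which concern us here. Is there a general notion of finite complexity which is incompatible with the axioms? How large must the violation of RP be, as a function of the size of the network? Can a finite network keep both RP and Euclidean invariance by giving up cluster decomposition?

Our starting point is that a Borel isomorphism can change the dimension of parameter space, but not the Kolmogorov--Sinai entropy $h$ of time translations, which is the amount of new information produced by the field per unit time. We find that RP has a definite price in entropy. Throughout, the law of the field is invariant under time translations and time reflection, and the field is not almost surely independent of time. Let $\delta\in[0,1]$ be the largest violation of (\ref{rp}) among observables with $\E|F|^2\leq1$. Let $\gamma\in(0,\infty]$ be the rate at which the field changes, defined in (\ref{gamma}); for a jump process it is the mean number of jumps per unit time.

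\begin{enumerate}[label=(\roman*)]
\item \textbf{Quantum mechanics.} If $h$ is finite, then
\begin{align}\label{main}
    \delta\;\geq\;e^{-h/2\gamma}\,.
\end{align}
In particular, RP requires infinite entropy (Theorem \ref{thm:entropy}). A network with $N$ parameters, whose sensitivity to them grows at most like $e^{\lambda t}$, has $h\leq N\lambda$ and hence $\delta\geq e^{-N\lambda/2\gamma}$ (Corollary \ref{cor:network}). This covers deep networks with Lipschitz activations, and also chaotic neural ODEs with a merely measurable readout. The constant $2$ is optimal in both bounds (Theorem \ref{thm:sharp}).

\item \textbf{Quantum field theory.} The same bounds hold in every dimension. If $d\geq2$ and the law is Euclidean invariant, then finite entropy forces $\delta=1$, however large the network is (Theorem \ref{thm:maximal}).

\item \textbf{Finitely many operations.} In every dimension, RP implies that fields smeared over disjoint time intervals have a joint probability density, on the event that none of their time derivatives vanishes (Theorem \ref{thm:density}). It follows that RP fails if the smeared fields are almost surely differentiable in finitely many parameters, or are computed from them by programs that halt (Theorem \ref{thm:operations}).
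\end{enumerate}

Thus two notions of finite complexity, neither of which prescribes a functional form, are incompatible with RP. For both of them, giving up cluster decomposition does not help.

Several ingredients have precedents. Infinite entropy is familiar for particular processes, such as continuous-time Markov chains and diffusions \cite{GW}. Here it is derived from RP alone, with no Markov property. It is also known that chaotic flows of finite entropy can be statistically close to random jump processes \cite{OW}, and (\ref{main}) quantifies one respect in which they must differ from quantum ones. The inequality is analogous to the Alon--Boppana bound for graphs \cite{Nili}, and to entropic limits on the decay of correlations in chaotic semi-flows \cite{Naud}. Our examples use the Ramanujan property of \cite{LPS}. The estimate $h\leq N\lambda$ is a variant of Kushnirenko's bound \cite{Kushnirenko}, and we obtain densities by Malliavin's method of integration by parts \cite{Malliavin}.

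Section \ref{sec:qm} proves (\ref{main}), applies it to networks, and constructs the examples. Section \ref{sec:qft} treats Euclidean-invariant fields, densities and finite computations. Section \ref{sec:conclusion} discusses what remains open.

\section{Neural Network Quantum Mechanics at Finite Entropy}\label{sec:qm}

We begin with some definitions. This section uses only the time direction, so it is natural to think of $d=1$, but we allow any $d\geq1$ for later use.

Let $\phi$ be a random real tempered distribution on $\R^d$, with coordinates $(t,\vec x)$ and law $\Prob$. Test functions are real, smooth and compactly supported. We write $f_s(t,\vec x)=f(t-s,\vec x)$ and define the translated field by $(\tau_s\phi)(f)=\phi(f_s)$. For each draw, $s\mapsto\phi(f_s)$ is smooth, with derivative $\dot\phi(f_s)$, where $\dot\phi=\partial_t\phi$. We call the field \emph{time-symmetric} if its law is invariant under all $\tau_s$ and under $t\mapsto-t$. We call it \emph{static} if $\dot\phi=0$ almost surely. A field with a non-trivial K\"all\'en--Lehmann covariance is not static.

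For an open interval $I$, let $\A_I$ be the $\sigma$-algebra generated by the $\phi(f)$ with $f$ supported in the slab $I\times\R^{d-1}$. The future and the past are $\A_+=\A_{(0,\infty)}$ and $\A_-=\A_{(-\infty,0)}$. We work in complex $L^2(\Prob)$, with $\langle F,G\rangle=\E[\overline FG]$. For a time-symmetric field, $U_sF=F\circ\tau_s$ is a strongly continuous unitary group $U_s=e^{isD}$, which maps $L^2(\A_I)$ onto $L^2(\A_{I+s})$. Time reflection acts as a linear unitary involution $\Theta$. It exchanges $L^2(\A_+)$ with $L^2(\A_-)$ and satisfies $\Theta D\Theta=-D$.

Three numbers are attached to such a field. The first is the \emph{defect}
\begin{align}\label{defect}
    \delta=\sup\left\{-\langle\Theta F,F\rangle\;:\;F\in L^2(\A_+)\,,\ \|F\|\leq1\right\}\in[0,1]\,.
\end{align}
This is a normalized version of the defect of \cite{Harvey}, taken over all observables. Restricting to bounded $F$ does not change it. RP is the statement $\delta=0$. At the other extreme, $\delta=1$ means that there are observables of the future for which $\Theta F$ is arbitrarily close to $-F$, relative to $\|F\|$.\footnote{Our statements concern the law of the field, whereas a realization is defined in \cite{FM} by equality of correlation functions. The two agree if the target obeys $\E\,e^{\epsilon|\phi(f)|}<\infty$ for each $f$ and some $\epsilon=\epsilon(f)>0$. Equality of all smeared correlators then fixes the law of each $\phi(f)$, and hence the law of $\phi$. We make no claim about matching the moments of a target that is not determined by them.}

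The second is the \emph{rate of change}
\begin{align}\label{gamma}
    \gamma=\sup_{\ell>0}\frac{q(\ell)}{\ell}\,,\qquad
    q(\ell)=\Prob\left(\dot\phi\text{ does not vanish identically on }(0,\ell)\times\R^{d-1}\right).
\end{align}
It is zero only for static fields. To interpret it, note that $2^mq(2^{-m})$ is the mean number of dyadic subintervals of $(0,1)$, of length $2^{-m}$, in which the field changes. If the paths are constant between isolated jumps, it follows that $\gamma$ is the mean number of jumps per unit time. If the paths are continuous and the field is not static, then $\gamma=\infty$.

The third is the \emph{entropy rate}. Writing $S$ for Shannon entropy, with natural logarithms, it is
\begin{align}\label{ks}
    h=\sup_W\,\lim_{n\to\infty}\frac1n\,S\left(W,U_1W,\ldots,U_{n-1}W\right)\,,
\end{align}
where $W$ runs over observables with finitely many values. We use three standard facts \cite[Chapter 4]{Walters}. The supremum may be restricted to finite lists of bits $\one\{\phi(f)>c\}$, because these generate the $\sigma$-algebra. The limit equals the conditional entropy $S(W\mid U_{-1}W,U_{-2}W,\ldots)$. Finally, if the unit time step is replaced by a rational $L>0$, the supremum becomes $Lh$.

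\begin{theorem}[Entropy cost of reflection positivity]\label{thm:entropy}
Let $\phi$ be a time-symmetric field on $\R^d$, $d\geq1$, which is not static. If $h<\infty$, then
\begin{align}
    \delta\geq e^{-h/2\gamma}\,,
\end{align}
where the right side is $1$ if $\gamma=\infty$. In particular, if $\phi$ is reflection positive, then $h=\infty$.
\end{theorem}

In other words, holding the defect down to $\delta$ costs at least $2\log(1/\delta)$ units of entropy each time the field changes. The proof has two steps. In Subsection \ref{sec:oscillating} we show that the defect limits how well the past can predict a rapidly oscillating observable. In Subsection \ref{sec:futures} we apply this to the observables which ask whether one particular future occurs.

\subsection{Rapidly Oscillating Observables}\label{sec:oscillating}

Reflection exchanges positive and negative frequencies. An observable of purely positive frequency is therefore a null vector for the form $\langle\Theta\,\cdot\,,\,\cdot\,\rangle$, and if this form is nearly positive, a null vector is nearly orthogonal to everything. The exact projection onto positive frequencies does not preserve $L^2(\A_+)$, but at high frequency it can be imitated using only short time translations.

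\begin{lemma}\label{lem:frequency}
Let $\phi$ be time-symmetric. For all $r,\epsilon>0$ there is an $\Omega<\infty$ such that every $F\in L^2(\A_{(r,\infty)})$ obeys
\begin{align}\label{frequency}
    \big\|\,\E[F\mid\A_-]\,\big\|\leq(\delta+6\epsilon)\,\|F\|+\big\|\one_{[-\Omega,\Omega]}(D)F\big\|\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\|F\|=1$. The left side is the supremum of $|\langle\Theta G,F\rangle|$ over unit vectors $G\in L^2(\A_+)$. Put $\rho=r/2$. Replacing $F$ by $U_{-\rho}F$ and $G$ by $U_\rho G$ changes neither this pairing nor the right side of (\ref{frequency}). We may therefore assume that $F$ and $G$ both lie in $L^2(\A_{(\rho,\infty)})$.

Consider the smoothed step function
\begin{align}\label{step}
    \chi(\omega)=\frac12+\frac1\pi\int_0^\rho ds\left(1-\frac s\rho\right)\frac{\sin\omega s}{s}\,.
\end{align}
Its derivative is the Fej\'er kernel, so $\chi$ increases from $0$ to $1$, and $\chi(\omega)+\chi(-\omega)=1$. Choose $\Omega>0$ with $\chi(-\Omega/2)\leq\epsilon$, and set $a(\omega)=\chi(\omega-\Omega/2)$ and $b(\omega)=a(-\omega)$. Then
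\begin{align}\label{ab}
    0\leq ab\leq\epsilon\,,\qquad a^2+b^2\leq1\,,\qquad a^2+b^2\geq1-2\epsilon\quad\text{for }|\omega|>\Omega\,.
\end{align}
We also write $a,b$ for the operators $a(D),b(D)$, which satisfy $\Theta a=b\Theta$. If the integral in (\ref{step}) is cut off below at $s=\eta$, these operators become superpositions of the $U_s$ with $|s|\leq\rho$. As $\eta\to0$ the truncated functions converge pointwise and stay uniformly bounded, so the operators converge strongly. Hence $aF$, $bF$, $aG$ and $bG$ all belong to $L^2(\A_+)$.

By (\ref{defect}), the Hermitian form $Q(u,v)=\langle\Theta u,v\rangle+\delta\langle u,v\rangle$ is positive semidefinite on $L^2(\A_+)$. From (\ref{ab}) we have
\begin{align}
    Q(aF,aF)&=\langle\Theta F,abF\rangle+\delta\|aF\|^2\leq\epsilon+\delta\|aF\|^2\,,\nonumber\\
    Q(bG,bG)&=\langle\Theta G,abG\rangle+\delta\|bG\|^2\leq\epsilon+\delta\|bG\|^2\,,\\
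    Q(bG,aF)&=\langle\Theta G,a^2F\rangle+\delta\langle G,abF\rangle\,.\nonumber
\end{align}
The Cauchy--Schwarz inequality for $Q$ gives
\begin{align}
    |\langle\Theta G,a^2F\rangle|\leq\epsilon+\left(\epsilon+\delta\|aF\|^2\right)^{1/2}\left(\epsilon+\delta\|bG\|^2\right)^{1/2}\,,
\end{align}
and the same holds with $a$ and $b$ exchanged. Add the two inequalities and apply Cauchy--Schwarz in $\R^2$. Since $a^2+b^2\leq1$, the result is
\begin{align}
    |\langle\Theta G,(a^2+b^2)F\rangle|\leq\delta+4\epsilon\,.
\end{align}
By (\ref{ab}), the remainder $(1-a^2-b^2)F$ has norm at most $2\epsilon+\|\one_{[-\Omega,\Omega]}(D)F\|$.
\end{proof}

\subsection{Counting Futures}\label{sec:futures}

Fix $r,\ell>0$ and consider the slab $\Sigma=(r,r+\ell)\times\R^{d-1}$. Let $E$ be the event that $\dot\phi$ does not vanish identically on $\Sigma$, and write $q=\Prob(E)=q(\ell)$. Enumerate the pairs $(f^i,c_i)$ in which $f^i$ belongs to a countable dense set of test functions on $\Sigma$ and $c_i$ is rational. The words
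\begin{align}
    W_m=\left(\one\{\phi(f^i)>c_i\}\right)_{i\leq m}\in\{0,1\}^m
\end{align}
describe the field on $\Sigma$ with increasing precision, and together they determine it. Define
\begin{align}
    F_w=\one_E\,\one\{W_m=w\}\,,\qquad C_m=\sum_{w\in\{0,1\}^m}\big\|\,\E[F_w\mid\A_-]\,\big\|^2\,.
\end{align}
If two futures are drawn independently given the same past, then $C_m$ is the probability that both lie in $E$ and produce the same word.

\begin{lemma}\label{lem:collision}
For a time-symmetric field, $\limsup_{m\to\infty}C_m\leq\delta^2q$.
\end{lemma}

\begin{proof}
Let $\nu_m(B)=\sum_w\|\one_B(D)F_w\|^2$ be the total spectral measure of the $F_w$. Since $\sum_w\|F_w\|^2=q$, Lemma \ref{lem:frequency} and the triangle inequality in $\ell^2$ give
\begin{align}\label{collision}
    C_m^{1/2}\leq(\delta+6\epsilon)\,q^{1/2}+\nu_m\big([-\Omega,\Omega]\big)^{1/2}\,,
\end{align}
with $\Omega$ independent of $m$. It suffices to show that the last term tends to zero, since $\epsilon$ is arbitrary.

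The Fourier transform of $\nu_m$ is $\widehat\nu_m(s)=\sum_w\langle F_w,U_sF_w\rangle$, so
\begin{align}
    0\leq\widehat\nu_m(s)\leq\Prob\left(E\cap\{W_m=W_m\circ\tau_s\}\right)\,.
\end{align}
As $m\to\infty$, the right side decreases to
\begin{align}
    c(s)=\Prob\left(E\cap\{\phi=\tau_s\phi\text{ on }\Sigma\}\right)\,.
\end{align}
For a draw in $E$ there is a test function $f$ on $\Sigma$ with $\dot\phi(f)\neq0$. Then $\phi(f_s)\neq\phi(f)$ for all sufficiently small $s\neq0$. By dominated convergence, $c(s)\to0$ as $s\to0$ through non-zero values.

For $0<\eta\leq1/\Omega$, the function
\begin{align}
    \frac1\eta\int_{-\eta}^{\eta}ds\left(1-\frac{|s|}\eta\right)e^{i\omega s}=\left(\frac{\sin(\eta\omega/2)}{\eta\omega/2}\right)^2
\end{align}
is non-negative, and is at least $\frac12$ on $[-\Omega,\Omega]$. Integrating it against $\nu_m$ and using dominated convergence in $s$, we find
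\begin{align}
    \limsup_{m\to\infty}\nu_m\big([-\Omega,\Omega]\big)\leq2\sup_{0<|s|\leq\eta}c(s)\,.
\end{align}
The right side vanishes as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Take any $\ell$ with $q=q(\ell)>0$, and any $r>0$ for which $L=r+\ell$ is rational. The observable $W=(\one_E,W_m)$ takes finitely many values, and its translates $U_{-L}W,U_{-2L}W,\ldots$ are all $\A_-$-measurable. Therefore
\begin{align}\label{upper}
    S(W\mid\A_-)\leq S\left(W\mid U_{-L}W,U_{-2L}W,\ldots\right)\leq Lh\,.
\end{align}
Let $p$ be the conditional probability, given $\A_-$, of the value of $W$ that actually occurs. Then $S(W\mid\A_-)=\E[-\log p]$ and $\E[\one_E\,p]=C_m$. Jensen's inequality on the event $E$ gives
\begin{align}\label{lower}
    S(W\mid\A_-)\geq\E\left[-\one_E\log p\right]\geq q\log\frac{q}{C_m}\,.
\end{align}
Together, (\ref{upper}) and (\ref{lower}) say that $C_m\geq q\,e^{-Lh/q}$ for every $m$. Lemma \ref{lem:collision} then yields $\delta^2\geq e^{-Lh/q}$. Letting $r\to0$, we obtain $\delta^2\geq e^{-h\ell/q(\ell)}$, and the supremum over $\ell$ proves the theorem.
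\end{proof}

\subsection{Networks with \texorpdfstring{$N$}{N} Parameters}\label{sec:networks}

From now on, $N$ is the number of real parameters, so that $\theta\in\R^N$. The parameter law $P$ is arbitrary, and only the law of the field is required to be time-symmetric. A network produces entropy by using more and more digits of its parameters as time goes on, and the following condition limits how quickly it can do so.

We say that the network has \emph{sensitivity at most} $\lambda\geq0$ if, for each test function $f$, one can write
\begin{align}
    \phi_\theta(f_n)=\Psi\big(z_n(\theta)\big)\,,\qquad n=0,1,2,\ldots\,,
\end{align}
with the following properties. The hidden states $z_n$ are identically distributed random vectors in some Euclidean space, and the readout $\Psi$ is any Borel function. Up to a $P$-null set, $\R^N$ is covered by countably many bounded Borel sets, on each of which
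\begin{align}\label{sensitivity}
    |z_n(\theta)-z_n(\theta')|\leq C\left(e^{\lambda n}|\theta-\theta'|\right)^{\alpha}\qquad\text{for all }n\geq n_0\,.
\end{align}
The constants $C$, $n_0$ and $\alpha>0$ may depend on $f$ and on the set. Here are three examples.

\begin{enumerate}[label=(\alph*)]
\item A feedforward network of any depth with Lipschitz activations obeys $|\phi_\theta(x)-\phi_{\theta'}(x)|\leq C(1+|x|)|\theta-\theta'|$ on bounded sets of parameters. Taking $z_n=\phi_\theta(f_n)$, we see that every $\lambda>0$ is allowed.

\item Suppose that the first layer is periodic, with phases that are uniform and independent of each other and of the remaining parameters. Let $z_n$ list those remaining parameters, together with the sines and cosines of the phases shifted by time $n$. Again every $\lambda>0$ is allowed. The activations can now be any measurable functions for which the output is a tempered distribution.

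\item In $d=1$, let $z(t)\in\R^N$ solve a neural ODE $\dot z=V(z)$, where $V$ has Lipschitz constant $\lambda$. Draw $\theta=z(0)$ from an invariant law, and let the field be any bounded measurable function of $z(t)$. Gr\"onwall's inequality gives (\ref{sensitivity}) with $z_n=z(n)$. The dynamics may be chaotic, and the paths may be nowhere differentiable.
\end{enumerate}

\begin{lemma}\label{lem:network}
A time-symmetric network with $N$ parameters and sensitivity at most $\lambda$ has $h\leq N\lambda$.
\end{lemma}

\begin{proof}
Let $W$ be a list of bits $\one\{\phi(f^i)>c_i\}$, $1\leq i\leq m$, and let $\Psi_i$ and $z^i_j$ be the readout and hidden states for $f^i$. Fix $0<\epsilon<\frac14$. By inner regularity, there are compact sets $Z_i^0\subset\{\Psi_i\leq c_i\}$ and $Z_i^1\subset\{\Psi_i>c_i\}$ whose union contains $z^i_j$ with probability at least $1-\epsilon/m$. The same sets work for every $j$. Let $\eta>0$ be smaller than the distance between $Z_i^0$ and $Z_i^1$ for each $i$.

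Intersect the $m$ covers of parameter space, and keep finitely many disjoint pieces of total probability at least $1-\epsilon$. On these pieces (\ref{sensitivity}) holds with a common $n_0$. Given $n>n_0$, cut the pieces by a cubic grid whose mesh is a small constant times $e^{-\lambda n}$. This produces at most $C'e^{N\lambda n}$ cells, on each of which every $z^i_j$ with $n_0\leq j\leq n$ varies by less than $\eta$. Let $J$ be the label of the cell containing $\theta$, with one extra label for the rest of $\R^N$.

On a given cell, $z^i_j$ can enter at most one of $Z_i^0$ and $Z_i^1$. Thus $J$ determines a guess for $U_jW$ which is wrong with probability at most $2\epsilon$. Fano's inequality gives
\begin{align}
    S(U_jW\mid J)\leq\epsilon'\equiv-2\epsilon\log(2\epsilon)-(1-2\epsilon)\log(1-2\epsilon)+2\epsilon m\log2\,.
\end{align}
Consequently,
\begin{align}
    S\left(U_{n_0}W,\ldots,U_nW\right)\leq\log\left(1+C'e^{N\lambda n}\right)+(n+1)\,\epsilon'\,.
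\end{align}
Divide by $n$, and take first $n\to\infty$ and then $\epsilon\to0$. By stationarity, the limit in (\ref{ks}) is at most $N\lambda$.
\end{proof}

Combining this lemma with Theorem \ref{thm:entropy} bounds the violation of RP in terms of the size of the network.

\begin{corollary}\label{cor:network}
Let a network with $N$ parameters and sensitivity at most $\lambda$ define a time-symmetric field which is not static. Then
\begin{align}\label{networkbound}
    \delta\geq e^{-N\lambda/2\gamma}\,.
\end{align}
In particular, $\delta=1$ if the network is of type (a) or (b).
\end{corollary}

\subsection{Nearly Reflection Positive Examples}\label{sec:examples}

The last statement might suggest that finite entropy always forces $\delta=1$. We now show that in quantum mechanics the defect can be as small as our bounds permit.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are time-symmetric processes $x(t)\in\{\pm1\}$ with $\gamma=1$, with arbitrarily small $\delta>0$, and with
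\begin{align}\label{sharp}
    2\log\frac1\delta\;\leq\;h\;\leq\;2\log\frac1\delta+7\,.
\end{align}
Moreover, for each $\epsilon>0$ there is a $\lambda>0$ such that, for arbitrarily large $N$, one of these processes is realized by a network with $N$ parameters and sensitivity at most $\lambda$, and has $\delta\leq e^{-(1-\epsilon)N\lambda/2}$.
\end{theorem}

We imitate the telegraph process, which changes sign after independent exponential waiting times. This is the Euclidean measure of a qubit, and it is reflection positive. In our version each waiting time is still exponential, but only a finite amount of new randomness is used to choose it.

The input is a theorem of Lubotzky, Phillips and Sarnak \cite{LPS}. For each prime $p\equiv1$ (mod $4$), there is a list of $M=p+1$ rotations $R_1,\ldots,R_M$ of the unit sphere $\mathbb S^2$, closed under inversion, such that the operator
\begin{align}\label{hecke}
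    (Kv)(\xi)=\frac1M\sum_{i=1}^Mv(R_i\xi)
\end{align}
has norm $\kappa=2\sqrt p/(p+1)<2/\sqrt M$ on the functions of mean zero in $L^2(\mathbb S^2)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Construction.} Draw the following variables independently: a uniform sign $x_0$, a uniform point $\xi_0\in\mathbb S^2$, uniform labels $i_j\in\{1,\ldots,M\}$, and integers $k_j\geq0$ with $\Prob(k_j\geq k)=e^{-k}$, for $j\in\mathbb Z$. The rule $\xi_j=R_{i_j}\xi_{j-1}$ defines a stationary reversible Markov chain with transition operator $K$. Set
\begin{align}
    \ell_j=k_j+g(\xi_j)\,,\qquad g(\xi)=-\log\left(1-(1-e^{-1})\,\frac{1+\xi^{(3)}}2\right)\in[0,1]\,,
\end{align}
where $\xi^{(3)}$ is the third coordinate. Since $\xi^{(3)}$ is uniform on $[-1,1]$, the variable $g(\xi_j)$ has density proportional to $e^{-u}$ on $[0,1]$. Hence $\ell_j$ is exponential with mean $1$.

Let $\Prob_0$ be the law of these data. Adjoin a time $s'$, with joint law $d\Prob_0\,ds'$ on the set $\{0\leq s'<\ell_0\}$, and put $s=\ell_0-s'$. The path equals $x_0$ on $(-s',s)$. It alternates in sign on the following intervals, of lengths $\ell_1,\ell_2,\ldots$, and on the preceding ones, of lengths $\ell_{-1},\ell_{-2},\ldots$. Time translation is then the flow under the function $\ell_0$ over the shift of the data, so $x$ is stationary. It is reflection invariant because the chain is reversible. It jumps once per unit time on average, so $\gamma=1$.

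\emph{Entropy.} The shift of the data is an extension of the Bernoulli shift on $(i_j,k_j)$ by isometries of $\mathbb S^2\times\{\pm1\}$, and it is ergodic because $\kappa<1$. An extension by isometries adds no entropy \cite{AR}. By Abramov's formula \cite{Abramov}, the entropy of a flow under a function is the entropy of the ergodic base divided by the mean of the function. Since $x$ is a factor of this flow,
\begin{align}\label{hexample}
    h\leq\log M+S(k_0)=\log M-\log(1-e^{-1})+\frac1{e-1}<\log M+1.05\,.
\end{align}

\emph{Defect.} Let $F\in L^2(\A_+)$ with $\|F\|=1$. It is a function of $(x_0,s,\ell_1,\ell_2,\ldots)$, and $\Theta F$ is the same function of $(x_0,s',\ell_{-1},\ell_{-2},\ldots)$. Let $v(x_0,\xi,s)$ be the mean of $F$ given $x_0$, $s$ and $\xi_1=\xi$. Put $u=Kv$, where $K$ acts on the variable $\xi$. Given $(x_0,\xi_0,s,s')$, the forward and backward chains are independent and have the same law. Therefore
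\begin{align}\label{pairing}
    \langle\Theta F,F\rangle=\E\left[\,\overline{u(x_0,\xi_0,s')}\;u(x_0,\xi_0,s)\right]\,.
\end{align}
The pair $(s,s')$ is independent of $x_0$ and has density $e^{-s-s'}$. Each of $(\xi_0,s)$ and $(\xi_0,s')$ has density
\begin{align}\label{weight}
    w(\xi,s)=\Prob_0\big(k_0>s-g(\xi)\big)\,,\qquad e^{-s-1}\leq w(\xi,s)\leq e^{-s+1}\,.
\end{align}
Let $\|\cdot\|_*$ be the $L^2$ norm for uniform $x_0$, uniform $\xi$ and the measure $e^{-s}ds$. Since $K$ preserves averages over the sphere, (\ref{weight}) gives
\begin{align}
    1\geq\E\,|v(x_0,\xi_1,s)|^2=\E\left[\big(K|v|^2\big)(x_0,\xi_0,s)\right]\geq e^{-1}\|v\|_*^2\,.
\end{align}
Write $u=v_0+u_1$, where $v_0(x_0,s)$ is the average of $v$ over $\xi$. Then $\|u_1\|_*\leq\kappa\|v\|_*$. Evaluating these functions at $(x_0,\xi_0,s)$ or at $(x_0,\xi_0,s')$, we obtain
\begin{align}\label{norms}
    \E|u|^2\leq1\,,\qquad\E|v_0|^2=\|v_0\|_*^2\leq e\,,\qquad\E|u_1|^2\leq e\,\|u_1\|_*^2\leq e^2\kappa^2\,.
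\end{align}
Let a prime denote evaluation at $s'$. The integrand of (\ref{pairing}) is $\overline{v_0'}\,v_0+\overline{u_1'}\,u+\overline{v_0'}\,u_1$. The first term has expectation
\begin{align}
    \E\left|\int_0^\infty ds\,e^{-s}\,v_0(x_0,s)\right|^2\geq0\,,
\end{align}
and the other two are bounded using (\ref{norms}). Hence
\begin{align}\label{dexample}
    \delta\leq e\left(1+\sqrt e\right)\kappa<\frac{15}{\sqrt M}\,.
\end{align}
Since $2\log15+1.05<7$, the upper bound in (\ref{sharp}) follows from (\ref{hexample}) and (\ref{dexample}). Theorem \ref{thm:entropy} gives $\delta>0$ and the lower bound.

\emph{Realization as a network.} Fix an integer $B\geq9$, and let $N'$ be the least integer with $(B-1)^{N'}\geq M$. Encode each label $i_j$, $j\geq1$, by $N'$ digits from $\{0,\ldots,B-2\}$. For $1\leq a\leq N'$, let $\theta_a\in[0,1]$ be the number whose $j$th digit in base $B$ is the $a$th digit of $i_j$. Let $\theta_0=\sum_{j\geq1}3^{-(k_1+\cdots+k_j+j)}$. As further parameters take $\xi_0\in\R^3$, $s$, $x_0$, and one number in $[0,1]$ which measurably encodes the path at negative times. These $N=N'+7$ parameters determine the path. The largest digit is never used, so two values of $\theta_a$ which first differ in digit $j$ are at least $B^{-j-1}$ apart. The same holds for $\theta_0$ in base $3$.

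Put $\lambda=\log(B+1)$ and $\beta=(\log B)/\lambda<1$. By the ergodic theorem, for almost every draw there is an integer $c$ such that
\begin{align}
    s\leq c\,,\qquad\ell_1+\cdots+\ell_j\geq\beta j-c\,,\qquad k_1+\cdots+k_j\leq j+c\qquad\text{for all }j\geq1\,.
\end{align}
Let $\theta$ and $\theta'$ have the same $c$ and the same $x_0$, and fix a test function $f$. For large $n$, the value $x(f_n)$ depends only on $x_0$, $s$ and $\ell_1,\ldots,\ell_j$, with $j=n/\beta+O(1)$. If $|\theta-\theta'|$ is less than a small constant times $B^{-j}$, then the first $j$ labels agree. So do $k_1,\ldots,k_j$, because they are fixed by $2j+c$ ternary digits and $B\geq9$. As $g$ is Lipschitz and the $R_i$ are isometries, the relevant jump times differ by $O(j|\theta-\theta'|)$, and $x(f_n)$ changes by $O(j^2|\theta-\theta'|)$. For larger $|\theta-\theta'|$, the change is at most $2\int|f|=O(B^j|\theta-\theta'|)$. Since $B^j=O(e^{\lambda n})$, the condition (\ref{sensitivity}) holds with $z_n=x(f_n)$ and $\alpha=1$.

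Finally, $M>(B-1)^{N-8}$, so (\ref{dexample}) gives $\delta<15\,(B-1)^{-(N-8)/2}$. Choose $B$ with $\log(B-1)>(1-\epsilon)\lambda$, and let $M\to\infty$.
\end{proof}

\section{Neural Network Quantum Field Theory at Finite Complexity}\label{sec:qft}

We now turn to field theory. We first show that rotation invariance leaves no room for examples like those just constructed. We then study the smeared fields $\phi(f)$, which are the basic variables in $d\geq2$, and obtain an obstruction that needs no control over the network at late times.

\subsection{Maximal Violation}\label{sec:maximal}

\begin{theorem}[Finite-entropy NN-FT obstruction]\label{thm:maximal}
Let $d\geq2$, and let the law of $\phi$ be invariant under translations, rotations and reflections. Suppose that $\phi$ is not almost surely a constant function. If $h<\infty$, then $\delta=1$. In particular, this holds if $\phi$ is given by a network with finitely many parameters and finite sensitivity.
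\end{theorem}

\begin{proof}
If the field were static, then by rotation invariance all of its first derivatives would vanish, and it would be constant. So it is not static, and by Theorem \ref{thm:entropy} and Lemma \ref{lem:network} it suffices to show that $\gamma=\infty$.

We use a standard property of unitary representations of the Euclidean group. Translations act on the separable space $L^2(\Prob)$, with a projection-valued measure $\Pi$ on momentum space. Let $\Lambda$ be the frequency axis $\{\vec p=0\}$ with the origin removed. Rotations carry $\Lambda$ to uncountably many disjoint sets, whose spectral projections are mutually orthogonal and unitarily equivalent to $\Pi(\Lambda)$. Separability forces $\Pi(\Lambda)=0$. An observable which is invariant under spatial translations has its spectral measure on $\Lambda\cup\{0\}$, and hence on $\{0\}$. It is therefore invariant under time translations too.

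The event defining $q(\ell)$ in (\ref{gamma}) is invariant under spatial translations. It thus agrees almost surely with the union of its rational time translates, which is the event $\{\dot\phi\neq0\}$. Hence $q(\ell)$ is positive and independent of $\ell$, and $\gamma=\infty$.
\end{proof}

For a family of Euclidean-invariant finite networks which converges to a quantum field theory, the violation seen by any fixed observable may well tend to zero. Theorem \ref{thm:maximal} says that, at finite sensitivity, this convergence is never uniform. At every $N$, there are normalized observables whose reflected norm is arbitrarily close to $-1$.

\subsection{Densities for Smeared Fields}\label{sec:densities}

In the rest of this section, $d\geq1$ is arbitrary and rotations play no role. We say that test functions $f^1,\ldots,f^n$ are \emph{time-ordered} if their supports lie in disjoint slabs, listed in order of increasing time.

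\begin{theorem}[Joint densities]\label{thm:density}
Let $\phi$ be time-symmetric and reflection positive. For time-ordered test functions $f^1,\ldots,f^n$, let $E_n$ be the event that $\dot\phi(f^i)\neq0$ for all $i$. Then
\begin{align}\label{density}
    \Prob\left(E_n\cap\left\{\big(\phi(f^1),\ldots,\phi(f^n)\big)\in A\right\}\right)=0
\end{align}
for every Borel set $A\subset\R^n$ of Lebesgue measure zero. If $\phi$ is not static, then for every $n$ the test functions can be chosen so that $\Prob(E_n)>0$.
\end{theorem}

The restriction to $E_n$ cannot be dropped. For instance, the telegraph process is constant on any given bounded interval with positive probability.

We use the Osterwalder--Schrader construction in the following form \cite[Section 6.1]{GJ}. If $\delta=0$, the form $\langle\Theta\,\cdot\,,\,\cdot\,\rangle$ on $L^2(\A_+)$ defines a Hilbert space, and the quotient map $F\mapsto\widehat F$ does not increase norms. On this space there is a self-adjoint $H\geq0$ with $\widehat{U_sF}=e^{-sH}\widehat F$ for $s\geq0$.

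\begin{lemma}\label{lem:conditional}
Let $\phi$ be time-symmetric and reflection positive, and let $f$ be supported in $t>0$. Then almost surely the conditional measure
\begin{align}
    A\mapsto\Prob\left(\phi(f)\in A\,,\ \dot\phi(f)\neq0\;\middle|\;\A_-\right)
\end{align}
is absolutely continuous with respect to Lebesgue measure.
\end{lemma}

\begin{proof}
Regular conditional probabilities exist because the space of tempered distributions is standard Borel. Choose $r>0$ such that $f$ is supported in $t>3r$.

We first obtain a formula for integration by parts. Let $F\in L^2(\A_{(r,\infty)})$, and suppose that $s\mapsto U_sF$ is differentiable in $L^2$ at $s=0$, with derivative $\dot F$. Put $F_0=U_{-r}F$. For $G\in L^2(\A_+)$ and $s>-r$,
\begin{align}
    \langle\Theta G,U_sF\rangle=\big(\widehat G,\,e^{-(r+s)H}\widehat F_0\big)\,.
\end{align}
Differentiating at $s=0$ and using $\|He^{-rH}\|\leq1/r$, we find
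\begin{align}\label{parts}
    \big\|\,\E[\dot F\mid\A_-]\,\big\|\leq\frac{\|F\|}{r}\,.
\end{align}

Next we introduce a cutoff which is smooth in time. Write $Y(s)=\phi(f_s)$. For an integer $j>1/r$, let $\Gamma_j$ be the event that $0<Y'(u)\leq j$ for all $|u|\leq1/j$. Take a smooth function $\psi\geq0$, supported in $[-1/j,1/j]$ and with integral $1$, and set
\begin{align}
    V=\int ds\,\psi(s)\,\one_{\Gamma_j}\circ\tau_s\,,\qquad Z=Y'(0)\,V\,.
\end{align}
Both are $\A_{(r,\infty)}$-measurable. The function $s\mapsto V\circ\tau_s$ is smooth, and its derivative is bounded uniformly in the draw. If $V\neq0$, then $0<Y'(0)\leq j$. Hence $0\leq Z\leq j$.

For real $\zeta$, take $F=e^{i\zeta Y(0)}V$. The derivative of $F\circ\tau_s$ is bounded uniformly in $s$ and in the draw. By dominated convergence it is also a derivative in $L^2$, and
\begin{align}
    \dot F=\big(i\zeta Z+\dot V\big)\,e^{i\zeta Y(0)}\,.
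\end{align}
Now (\ref{parts}) gives
\begin{align}\label{decay}
    \big\|\,\E\big[Ze^{i\zeta\phi(f)}\mid\A_-\big]\,\big\|\leq\min\left(j\,,\ \frac{1/r+\|\dot V\|}{|\zeta|}\right)\,.
\end{align}
The right side is square-integrable in $\zeta$. By Fubini's theorem, the random measure $A\mapsto\E[Z\,\one\{\phi(f)\in A\}\mid\A_-]$ almost surely has a square-integrable Fourier transform. By Plancherel's theorem, it has a density.

On a draw with $\dot\phi(f)>0$, continuity of $Y'$ gives $V=1$, and hence $Z>0$, for all large $j$. Taking the countable union over $j$ proves the claim on the event $\dot\phi(f)>0$. Replacing $f$ by $-f$ treats the other sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
We prove (\ref{density}) by induction on $n$. Translate time so that $f^n$ is supported in $t>0$ and the other test functions in $t<0$. The case $n=1$ follows from Lemma \ref{lem:conditional}. For $n>1$, let $A'$ be the set of $y\in\R^{n-1}$ for which the section $A_y\subset\R$ has positive measure. By Fubini's theorem, $A'$ is a null Borel set. By induction, the vector $y=(\phi(f^1),\ldots,\phi(f^{n-1}))$ almost surely avoids $A'$ on $E_{n-1}$. This vector is $\A_-$-measurable. When it avoids $A'$, Lemma \ref{lem:conditional} gives conditional probability zero to the event that $\phi(f^n)\in A_y$ and $\dot\phi(f^n)\neq0$. This proves (\ref{density}).

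For the last claim we use repeated reflection, as in the chessboard estimates of \cite{FILS}. If $\phi$ is not static, then some $f^1$ in a countable dense set of test functions has $\Prob(E_1)>0$. Given $n$ time-ordered test functions with $\Prob(E_n)>0$, translate them all into $t>0$. Together with their mirror images, they form a time-ordered list of length $2n$. The Cauchy--Schwarz inequality for the reflected form gives
\begin{align}
    \Prob(E_{2n})=\langle\Theta\one_{E_n},\one_{E_n}\rangle\geq\left|\langle\Theta1,\one_{E_n}\rangle\right|^2=\Prob(E_n)^2>0\,.
\end{align}
Iterating, and discarding test functions where necessary, we reach every $n$.
\end{proof}

\subsection{Finitely Many Operations}\label{sec:operations}

Theorem \ref{thm:density} permits a non-linear version of the dimension counting in \cite{FM}. Call a network with $N$ parameters \emph{piecewise H\"older} if there is an $\alpha>0$ with the following property. For each test function $f$, up to a $P$-null set, $\R^N$ is covered by countably many sets on each of which $\theta\mapsto\phi_\theta(f)$ is H\"older with exponent $\alpha$. The sets and the H\"older constants may depend on $f$ in any way.

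\begin{theorem}[Finite-computation obstruction]\label{thm:operations}
Let a piecewise H\"older network with finitely many parameters define a time-symmetric, reflection positive field on $\R^d$, $d\geq1$. Then the field is static. If its law is also rotation invariant, then it is almost surely a constant function.
\end{theorem}

\begin{proof}
Suppose that the field is not static, and take $n>N/\alpha$. By Theorem \ref{thm:density}, there are time-ordered $f^1,\ldots,f^n$ with $\Prob(E_n)>0$. Intersect the $n$ corresponding covers. The vector $(\phi_\theta(f^1),\ldots,\phi_\theta(f^n))$ then lies almost surely in a countable union of $\alpha$-H\"older images of subsets of $\R^N$. This union has Hausdorff dimension at most $N/\alpha<n$, so it is contained in a null Borel set. That contradicts (\ref{density}). The last sentence follows as in the proof of Theorem \ref{thm:maximal}.
\end{proof}

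The hypothesis holds in each of the following situations, for any parameter law.

\begin{enumerate}[label=(\alph*)]
\item \emph{Differentiable architectures.} Suppose that, for each $f$, the map $\theta\mapsto\phi_\theta(f)$ is differentiable at $P$-almost every point, as gradient-based training requires. Each such point $\theta$ obeys, for some integer $j$,
\begin{align}
    |\phi_{\theta'}(f)-\phi_\theta(f)|\leq j\,|\theta'-\theta|\qquad\text{whenever }|\theta'-\theta|\leq1/j\,.
\end{align}
Sort the points by $j$ and cut into pieces of diameter at most $1/j$. This gives the required cover, with $\alpha=1$.

\item \emph{Programs that halt.} Suppose that each $\phi_\theta(f)$ is computed from $\theta$ by a program with exact real arithmetic, in the spirit of \cite{BSS}. The program may depend on $f$. It may branch on signs, take integer parts, and call any of a countable list of continuously differentiable functions with open domains. Its running time may be unbounded, but must be finite for $P$-almost every $\theta$. A finite run is specified by its sequence of operations and by the integers it extracts, so there are countably many runs. On the set of $\theta$ producing a given run, the output agrees with a continuously differentiable function on an open set. Again $\alpha=1$.

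\item \emph{Deep networks with rough activations.} If a feedforward network has $L$ layers with locally $\beta$-H\"older activations, $0<\beta\leq1$, then $\phi_\theta(x)$ is locally $\beta^L$-H\"older in $(\theta,x)$. Thus $\alpha=\beta^L$.

\item \emph{Distributional neurons with random input weights.} Let $\phi_\theta(x)=\sum_iw_i\,\sigma_i(a_i\cdot x+b_i)$ be a finite sum, where the $\sigma_i$ are arbitrary tempered distributions on $\R$ and $a_i\neq0$. A smeared neuron is $\sigma_i$ applied to the pushforward of $f$ under $x\mapsto a_i\cdot x+b_i$. This pushforward is a test function which depends smoothly on $(a_i,b_i)$, so (a) applies.
\end{enumerate}

Case (b) allows a program to read as many digits of its parameters as it likes. It is observed in \cite{FM} that, for a generic theory, the one-parameter Borel architecture takes infinitely many operations to evaluate. We now see that no choice of encoding avoids this. In every finite-parameter realization of a time-symmetric, non-static, reflection positive law, some smeared field cannot be computed by such a program.

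It matters here that $N$ is fixed and that the values are smeared. The telegraph process takes only two values at a point, and on a bounded interval it is described by finitely many jump times. What Theorem \ref{thm:operations} forbids is a deterministic bound on their number.

\section{Conclusion}\label{sec:conclusion}

We have shown that a time-symmetric field which is not static needs infinite entropy per unit time in order to be reflection positive. At finite entropy the defect is at least $e^{-h/2\gamma}$. This is attained up to a constant factor in quantum mechanics, while Euclidean invariance in $d\geq2$ raises it to $\delta=1$. Independently, RP is incompatible with computing the smeared fields from finitely many parameters in finitely many operations. Neither obstruction involves cluster decomposition or the behavior of correlators at coincident points.

Some questions remain. The defect (\ref{defect}) is a supremum over all observables, and those in our proof may oscillate very rapidly and depend on the distant past. We have not bounded the violation seen below a given cutoff, or by polynomials of a given degree. Such bounds would bear on the effective field theory interpretation of finite networks discussed in \cite{Harvey}.

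It is also natural to ask whether a non-constant, Euclidean-invariant, reflection positive field must have infinite entropy per unit \emph{spacetime volume}. This would exclude infinite convolutional networks that use finitely many random bits per unit volume. Our method conditions only on half-spaces, and it does not settle this question.

Finally, our arguments use a non-negative measure throughout. We do not know what replaces the entropy bound for theories with fermions or with a sign problem.

\end{document}
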